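# A Waterbed Law for Saddle-Point Dynamics: The Convergence Rates Attainable by Linear Control of Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle-point dynamics can be designed by treating the Lagrange multipliers as inputs to the primal gradient flow. We determine all convergence rates that linear time-invariant feedback on these inputs can guarantee uniformly over convex programs. A positive nonincreasing function $r$ is such a rate if and only if $\int_1^\infty dt/(t^2r(t))<\infty$. Necessity holds for controllers of finite or infinite order, already on scalar problems with one equality constraint. Sufficiency is achieved by a bank of anti-windup integrators, for smooth convex programs with equality and nonlinear inequality constraints, with constants independent of the problem. Thus $(\log t)^{1+\varepsilon}/t$ is attainable and $(\log t)/t$ is not. In contrast, every PID controller, and every finite-dimensional linear controller, is limited to $t^{-1/2}$. The upper bounds also hold for the last iterate of a constant-step discretization. Under an error bound with known modulus, two integrators give exponential convergence on a time scale linear in that modulus, without restarts.

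## 1 Introduction

Consider the convex program

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0_p,\quad g(x)\le 0_m, \tag{1}
$$

with $h$ affine and $f,g_1,\dots,g_m$ convex. The gradient flow of its Lagrangian is a plant whose inputs are the multipliers and whose outputs are the constraint values. Each controller for this plant defines an algorithm. Integral control gives the Arrow–Hurwicz–Uzawa flow [1]. PID control of the equalities, with anti-windup PI control of the inequalities, gives the *saddle-point PID (SPPID) dynamics* of Centorrino, Hoteit, Balta and Lygeros [2].

The authors of [2] ask how the feedback policy affects the optimization dynamics, and what derivative action adds to PI control. They explain the role of each of the three gains. PID laws, however, form a small family, and judging them requires knowing what other policies could achieve. This leads to the following question:

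> *Which convergence rates can linear time-invariant feedback on the multipliers guarantee over all convex programs?*

We answer it completely. The only obstruction is the condition

$$
\int_1^\infty\frac{dt}{t^2\,r(t)}<\infty. \tag{2}
$$

As in Bode's integral relations [3], a controller has a finite budget, and a small residual on one time scale consumes part of it. Every rate compatible with (2) is attained by a simple modification of the anti-windup controller of [2]. The integral state of that controller is a moving average of past multipliers. We replace it by a mixture of averages with different time constants.

#### Literature review

PID updates of multipliers were proposed for reinforcement learning in [4], and the control formulation was developed in [5] and [2]. Exponential convergence is known under strong convexity and rank conditions [6], [2], at rates that degenerate with the conditioning. For general convex programs, [2] proves convergence without a rate. Higher-order passive compensators were introduced into primal–dual dynamics in [7] and [8]. The controllers of [8], sums of finitely many first-order terms, are the closest precedent for ours. The convergence results in [8] are asymptotic.

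In discrete time, stationary linear methods with finite memory cannot improve on a last-iterate residual of order $t^{-1/2}$ after $t$ steps [9], [10]. A bound of the same order for ADMM appears in [11]. These results do not cover infinite memory. The order $1/t$ is attained by anchored methods, which modify all variables and use time-dependent coefficients [12], [13]. Under error bounds, optimal linear rates are obtained by restarts [14]. We do not improve on those orders. Our subject is what can be done with an unchanged plant and a controller that sees only the constraint values and has no clock.

Several known ideas enter the proofs. A filtered copy of the state serves as a moving anchor in [15]. The slit-plane map in Lemma 4.1 comes from the gain-margin problem [16], which was applied to optimization in [17]. The averaging in Appendix A is in the spirit of spectral averaging [18], and Lemma 5.2 is used as in Nash's argument for the heat equation [19]. The monotonicity of the extragradient residual is due to [20].

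#### Contributions

1. We characterize the attainable rates by (2), assuming only that $r$ is positive and nonincreasing (Theorem 3.4).
2. We prove a waterbed inequality for every linear time-invariant multiplier controller (Theorem 4.3). The same analysis shows that derivative action cannot improve the exponent $1/2$ of PI control. Neither can any linear controller that converges exponentially on even one test problem (Corollary 4.4).
3. We bound the KKT residual of every anti-windup bank on every smooth convex program with a KKT point, in continuous and discrete time (Theorem 5.4).
4. We give finite banks that are optimal on a finite horizon, and a restart-free design under an error bound. We also show that gain scheduling reaches $1/t$, so time invariance is essential to (2) (Section 6).

#### Outline

Section 2 fixes notation. Section 3 defines the controllers and states the main theorem. Sections 4 and 5 prove its two directions. Section 6 gives design examples, and Section 7 discusses the scope of the results.

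## 2 Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb C_+$ for the open right half-plane. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

#### Optimality Conditions

Let $\varphi=(h,g)$, $u=(\lambda,\mu)$ and $\Lambda=\mathbb R^p\times\mathbb R^m_{\ge0}$. Let $\Pi$ be the projection onto $\Lambda$, and $\mathcal N_\Lambda(u)$ its normal cone at $u$. The Lagrangian is $L(x,u)=f(x)+u^\top\varphi(x)$. For $u\in\Lambda$, the *KKT residual* is

$$
\operatorname{res}(x,u)=\Big(|\nabla_xL(x,u)|^2+\operatorname{dist}\big(\varphi(x),\mathcal N_\Lambda(u)\big)^2\Big)^{1/2}.
$$

Its zero set is the KKT set $\mathcal K$.

**Assumption 2.1 (Convex program).** The map $h$ is affine. The functions $f,g_1,\dots,g_m$ are convex with locally Lipschitz gradients. The set $\mathcal K$ is nonempty.

The residual bounds the constraint violation. By convexity, it also bounds the cost error: for $(x^\star,u^\star)\in\mathcal K$,

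$$
|f(x)-f(x^\star)|\le\big(|x-x^\star|+|u|+|u^\star|\big)\operatorname{res}(x,u).
$$

#### Positive-Real Functions

A holomorphic map $V:\mathbb C_+\to\mathbb C_+$ that is real on $(0,\infty)$ is called *positive real*. We use two consequences of the Herglotz theorem [21, Ch. 1], transferred to the half-plane. First, if $V$ is positive real and $V(1)=1$, there is a probability measure $\varrho$ on $[0,1]$ with

$$
V(\zeta)=\int\frac{\varrho(da)}{(1-a)\zeta+a/\zeta}. \tag{3}
$$

In particular, $\int a\,\varrho(da)=\tfrac12(1+V'(1))$. Second, if $P$ is positive and harmonic on $\mathbb C_+$ and $\theta>0$, then

$$
\frac1\pi\int_{\mathbb R}\frac{P(\theta+i\omega)}{1+\omega^2}\,d\omega\le P(1+\theta). \tag{4}
$$

## 3 Linear Control of the Multipliers

As in [2], the plant is

$$
\dot x=-\nabla_xL(x,u),\qquad y=\varphi(x). \tag{5}
$$

### 3.1 The Controllers

#### Linear Controllers

For the lower bounds we use only the *test problems*

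$$
\min_{x\in\mathbb R}\,-\sigma x\quad\text{s.t.}\quad\sigma x=0,\qquad 0<\sigma\le1. \tag{6}
$$

Each has the KKT point $(0,1)$. The parameter $\sigma$ represents a singular value of a constraint matrix of norm one. The plant is $\dot y=\sigma^2(1-u)$. Suppose that $x(0)=0$ and that the controller starts at rest and has transfer function $K$. Then the constraint violation has Laplace transform

$$
Y_\sigma(s)=\frac{\sigma^2}{s\,(s+\sigma^2K(s))}. \tag{7}
$$

**Definition 3.1 (Linear controller).** A *linear controller* is a function $K$, holomorphic in some right half-plane, for which every test loop is well posed. That is, for each $\sigma\in(0,1]$ and large $\operatorname{Re}s$, (7) is the Laplace transform of a continuous, exponentially bounded function $y_\sigma:[0,\infty)\to\mathbb R$. We set

$$
R_K(t)=\sup_{0<\sigma\le1}\ \sup_{t'\ge t}|y_\sigma(t')|,
$$

and call $K$ *convergent* if $R_K(t)\to0$.

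The definition includes PID laws with nonnegative gains, proper rational controllers, delays and fractional integrators. It requires neither passivity nor finite order.

#### Anti-Windup Banks

**Definition 3.2 (Bank).** A *bank* consists of a gain $k_{\rm p}>0$ and finitely or countably many weights $w_j>0$ and time constants $T_j\ge1$, with $\sum_jw_j=1$ and $\bar T:=\sum_jw_jT_j<\infty$. Its control law is

$$
u=\Pi(\bar\xi+k_{\rm p}y),\qquad \bar\xi=\sum_jw_j\xi_j,\qquad T_j\dot\xi_j=u-\xi_j. \tag{8}
$$

With a single filter, (5) and (8) are the SPPID dynamics with $k_{\rm p}^{\rm eq}=k_{\rm p}^{\rm in}=k_{\rm p}$, $k_{\rm i}^{\rm in}=1/T_0$, $k_{\rm i}^{\rm eq}=k_{\rm p}/T_0$ and $k_{\rm d}^{\rm eq}=0$. On an equality constraint, a bank is the linear controller

$$
K(s)=\frac{k_{\rm p}}{s\,\alpha(s)},\qquad \alpha(s)=\sum_j\frac{w_jT_j}{1+sT_j}. \tag{9}
$$

The closed-loop state $z=(x,\xi)$ lies in the Hilbert space with norm

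$$
\|z\|^2=|x|^2+\|\xi\|^2,\qquad \|\xi\|^2=\frac1{k_{\rm p}}\sum_jw_jT_j|\xi_j|^2.
$$

We write the closed loop as $\dot z=F(z)$, with $F=(F_x,F_\xi)$, and denote its set of equilibria by $\mathcal Z$. Define

$$
\mathcal L(z)=\max_{u\in\Lambda}\Big\{L(x,u)-\frac1{2k_{\rm p}}\sum_jw_j|u-\xi_j|^2\Big\}.
$$

The next lemma extends the saddle-flow structure found in [2] to banks.

**Lemma 3.3 (Saddle-flow structure).** Under Assumption 2.1, the following hold.

1. $F$ is Lipschitz on bounded sets, and $\mathcal Z=\{(x^\star,u^\star,u^\star,\dots):(x^\star,u^\star)\in\mathcal K\}$.
2. $\operatorname{res}(x,u)\le\max\{1,\sqrt{\bar T/k_{\rm p}}\}\,\|F(z)\|$.
3. $\nabla\mathcal L=(-F_x,F_\xi)$, and $|\mathcal L(z)-\mathcal L(z^\star)|\le\|F(z)\|\,\|z-z^\star\|$ for $z^\star\in\mathcal Z$.
4. If $\Delta$ denotes the difference between the values at two states, then

$$
\langle\Delta F,\Delta z\rangle\le-\frac1{k_{\rm p}}\sum_jw_j|\Delta u-\Delta\xi_j|^2. \tag{10}
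$$

*Proof.* Since $T_j\ge1$,

$$
|\Delta u|\le\sqrt{k_{\rm p}}\,\|\Delta\xi\|+k_{\rm p}|\Delta y|,\qquad \|\Delta F_\xi\|^2\le\frac2{k_{\rm p}}|\Delta u|^2+2\|\Delta\xi\|^2.
$$

Hence $F$ is Lipschitz on bounded sets. The first equation in (8) is equivalent to

$$
y-e\in\mathcal N_\Lambda(u),\qquad e:=\frac{u-\bar\xi}{k_{\rm p}}=\frac1{k_{\rm p}}\sum_jw_jT_j(F_\xi)_j. \tag{11}
$$

This identifies the equilibria. Cauchy–Schwarz gives $|e|^2\le(\bar T/k_{\rm p})\|F_\xi\|^2$, which proves item 2.

Evaluating the maximum gives

$$
\mathcal L(z)=f(x)+\frac1{2k_{\rm p}}\Big(|\Pi(\bar\xi+k_{\rm p}\varphi(x))|^2-\sum_jw_j|\xi_j|^2\Big).
$$

The gradient formula follows because $\frac12|\Pi(\cdot)|^2$ has gradient $\Pi$. The function $\mathcal L$ is convex in $x$, as a maximum of convex functions. It is concave in $\xi$, as a partial maximum of a jointly concave function. Thus $z^\star$ is a saddle point, and

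$$
\begin{aligned}
\mathcal L(z)-\mathcal L(z^\star)&\le\mathcal L(x,\xi)-\mathcal L(x^\star,\xi)\le|F_x|\,|x-x^\star|,\\
\mathcal L(z^\star)-\mathcal L(z)&\le\mathcal L(x,\xi^\star)-\mathcal L(x,\xi)\le\|F_\xi\|\,\|\xi-\xi^\star\|.
\end{aligned}
$$

For item 4, add the gradient inequalities for the convex functions $L(\cdot,u)$ and $L(\cdot,u')$, and then use (11) and the monotonicity of $\mathcal N_\Lambda$:

$$
-\Delta F_x^\top\Delta x\ge\Delta u^\top\Delta y\ge\Delta u^\top\Delta e=\frac1{k_{\rm p}}\sum_jw_j\Delta u^\top(\Delta u-\Delta\xi_j).
$$

Also $\langle\Delta F_\xi,\Delta\xi\rangle=k_{\rm p}^{-1}\sum_jw_j\Delta\xi_j^\top(\Delta u-\Delta\xi_j)$. Together these give (10). ∎

### 3.2 Characterization of the Attainable Rates

**Theorem 3.4 (Attainable rates).** For a nonincreasing function $r:[1,\infty)\to(0,\infty)$, the following are equivalent.

- **(i)** Some linear controller satisfies $R_K(t)=O(r(t))$.
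- **(ii)** $\displaystyle\int_1^\infty\frac{dt}{t^2r(t)}<\infty$.
- **(iii)** There are a time $t_r$ and a bank with $k_{\rm p}=1$ and $\bar T\le2$, both depending only on $r$, such that for every problem satisfying Assumption 2.1 and every initial state,

$$
\operatorname{res}(x(t),u(t))\le r(t)\operatorname{dist}(z(0),\mathcal Z)\qquad\text{for all }t\ge t_r.
$$

*Proof.* Assume (i). If $r$ does not tend to zero, (ii) is immediate. Otherwise $K$ is convergent, and (ii) follows from Theorem 4.3 below. That (ii) implies (iii) is Theorem 5.5. Finally, (iii) applied to (6) with $z(0)=0$ gives $R_K(t)\le\sqrt2\,r(t)$ for $t\ge t_r$. ∎

If all filters start at $u_0$, the distance in (iii) is at most $\sqrt2\operatorname{dist}((x(0),u_0),\mathcal K)$. The bound involves no dimension, smoothness constant or singular value. Because it holds from any state, it applies afresh whenever the problem data change, without notice to the controller.

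The implication from (i) to (iii) also bears on derivative action. Any rate that a linear controller achieves on the scalar problems (6) is achieved on all convex programs by a bank with unit proportional gain and no derivative term.

## 4 Equality-Constrained Problems: Limits of Linear Feedback

### 4.1 The Gain–Slope Inequality

Stability of all test loops forces a positive-real structure.

**Lemma 4.1 (Positive-real square root).** If $K$ is convergent, there is a positive-real function $W$ such that, on $\mathbb C_+$,

$$
Y_\sigma(s)=\frac1{s^2(\kappa^2+W(s)^2)},\qquad\kappa^2=\sigma^{-2}-1. \tag{12}
$$

In particular, $K(s)=s(W(s)^2-1)$ extends holomorphically to $\mathbb C_+$.

*Proof.* Each $y_\sigma$ is bounded, so $Y_\sigma$ is holomorphic on $\mathbb C_+$. Put $G=s^2Y_1$. By (7), $s^2Y_\sigma(1+\kappa^2G)=G$ for large $\operatorname{Re}s$, and hence on $\mathbb C_+$. So $G$ omits $-\kappa^{-2}$ for every $\kappa>0$. As $G\not\equiv0$, the open mapping theorem shows that it also omits $0$. Take the principal branch $W=G^{-1/2}$. ∎

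For real $s>0$, define the *gain* and its *slope* by

$$
U(s)=s+K(s)=sW(s)^2,\qquad \eta(s)=\frac14\,\frac{d\log(sU(s))}{d\log s}=\frac12\Big(1+\frac{sW'(s)}{W(s)}\Big).
$$

Applying (3) to $\zeta\mapsto W(s\zeta)/W(s)$ gives $0\le\eta\le1$. Consequently,

$$
(sU)'=4\eta U\ge0,\qquad s|U'|\le3U. \tag{13}
$$

Moreover, $y_1(t)\to0$ implies $sY_1(s)\to0$ as $s\downarrow0$. Since $sY_1=1/U$,

$$
U(s)\to\infty\quad\text{as }s\downarrow0. \tag{14}
$$

A pure integrator has $\eta(s)$ close to zero at low frequencies, and its test loops oscillate forever. The next lemma shows that a small slope always produces a long transient. It is proved in Appendix A.

**Lemma 4.2 (Gain–slope inequality).** There is an absolute constant $c_0\in(0,1)$ such that, for every convergent $K$, every $s>0$ and every $\theta\in(0,1]$ with $\theta\ge\eta(s)$,

$$
R_K\Big(\frac{c_0}{\theta s}\Big)\ge\frac{c_0}{U(s)}. \tag{15}
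$$

In particular $\eta(s)>0$, since otherwise letting $\theta\downarrow0$ contradicts convergence.

### 4.2 The Waterbed Inequality

By (15), fast decay requires a large slope. By (13), a large slope depletes the effective integral gain $sU(s)$ as $s$ decreases, and this gain must stay positive.

**Theorem 4.3 (Waterbed inequality).** Every convergent linear controller satisfies

$$
\int_1^\infty\frac{dt}{t^2R_K(t)}\le\frac{2}{c_0^2}\,\big(1+K(1)\big). \tag{16}
$$

*Proof.* Let $\ell(v)$ be the Lebesgue measure of $\{\epsilon\in(0,1):1/R_K(1/\epsilon)>v\}$. By the substitution $\epsilon=1/t$ and the layer-cake formula, the left side of (16) equals $\int_0^\infty\ell(v)\,dv$.

Apply (15) with $\theta=\eta(s)$. Since $R_K$ is nonincreasing, $1/R_K(1/\epsilon)\le U(s)/c_0$ whenever $\epsilon\ge s\eta(s)/c_0$. Hence

$$
\ell\big(U(s)/c_0\big)\le s\eta(s)/c_0.
$$

By (14), the image of $(0,1]$ under $U$ contains $[U(1),\infty)$. We use $\ell\le1$ and the one-dimensional area formula, which does not require $U$ to be monotone:

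$$
\int_0^\infty\ell(v)\,dv\le\frac{U(1)}{c_0}+\int_0^1\ell\Big(\frac{U(s)}{c_0}\Big)\frac{|U'(s)|}{c_0}\,ds\le\frac{U(1)}{c_0}+\frac3{c_0^2}\int_0^1\eta U\,ds.
$$

By (13), the last integral is at most $U(1)/4$. ∎

### 4.3 PID and Finite-Order Controllers

**Corollary 4.4 (Square-root barrier).** Let $K$ be a linear controller with at least one of the following properties:

- **(a)** $K$ continues meromorphically to $\mathbb C_+$ and to a neighborhood of $0$;
- **(b)** $\int_0^\infty t|y_\sigma(t)|\,dt<\infty$ for at least one $\sigma\in(0,1]$.

Then there is $c>0$ such that $R_K(t)\ge c\,t^{-1/2}$ for all large $t$.

*Proof.* We may assume that $K$ is convergent. By (13), $sU$ is nondecreasing and therefore bounded on $(0,1]$. We claim that its limit at $0$ is positive and that $(sU)'$ is bounded near $0$.

In case (a), $sU$ is holomorphic at $0$. It cannot vanish there, by (14). In case (b), $Y_\sigma$ and $Y_\sigma'$ are bounded on $(0,1]$. Thus $1/Y_\sigma=\kappa^2s^2+sU$ is bounded away from zero. It is also bounded above, so its derivative $-Y_\sigma'/Y_\sigma^2$ is bounded. This proves the claim.

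It follows that $\eta(s)\le\beta s$ for some $\beta>0$ and all small $s$. Taking $\theta=\beta s$ in (15) gives

$$
R_K\Big(\frac{c_0}{\beta s^2}\Big)\ge\frac{c_0}{U(s)}\ge\frac{c_0\,s}{U(1)}.\qquad∎
$$

Case (a) covers every PID law and every rational controller, with or without delays. The gains of SPPID can change the constant, but no fixed choice gives an exponent above $1/2$. Case (b) shows that a linear controller with a better exponent must give up exponential convergence on every test problem.

## 5 Convergence Analysis for Convex Programs

Fix a bank and a problem satisfying Assumption 2.1. We treat the flow $\dot z=F(z)$ together with its extragradient discretization

$$
\tilde z=z(t)+\tau F(z(t)),\qquad z(t+\tau)=z(t)+\tau F(\tilde z). \tag{17}
$$

Fix $z^\circ\in\mathcal Z$ and put $d=\|z(0)-z^\circ\|$. Let $L_F\ge1$ be a Lipschitz constant of $F$ on the ball $\mathcal B$ of radius $2d$ around $z^\circ$. For (17), we assume $\tau\le1/(8L_F)$, and all times are multiples of $\tau$. The estimates in the proof of Lemma 3.3 show that, for given $d$ and $k_{\rm p}$, the constant $L_F$ can be chosen independently of the weights and time constants.

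### 5.1 Dissipation Inequalities

For a sequence $v=(v_j)$ with mean $\bar v=\sum_jw_jv_j$, define

$$
\mathcal D_0(v)=\frac1{k_{\rm p}}\sum_jw_jT_j^2|v_j|^2,\qquad \mathcal D_1(v)=\frac1{k_{\rm p}}\sum_jw_j|v_j-\bar v|^2.
$$

The mean minimizes the weighted squared deviation. Hence (10) gives, for $z^\star\in\mathcal Z$,

$$
\langle F(z),z-z^\star\rangle\le-\mathcal D_0(F_\xi(z)),\qquad\langle\Delta F,\Delta z\rangle\le-\mathcal D_1(\Delta\xi). \tag{18}
$$

Put $E(t)=\|F(z(t))\|^2$. For the flow, let $v(t)=F_\xi(z(t))$. For (17), let $v=F_\xi(\tilde z)$ on $[t,t+\tau)$.

**Lemma 5.1 (Energy inequalities).** Trajectories exist for all times. For $t_0\le t_1$ and every $z^\star\in\mathcal Z$,

$$
\|z(t_1)-z^\star\|^2+2\int_{t_0}^{t_1}\mathcal D_0(v)\le\|z(t_0)-z^\star\|^2, \tag{19}
$$

$$
E(t_1)+2\int_{t_0}^{t_1}\mathcal D_1(v)\le E(t_0), \tag{20}
$$

$$
\tfrac12(t_1-t_0)E(t_1)\le2\int_{t_0}^{t_1}\|v\|^2+\mathcal L(z(t_0))-\mathcal L(z(t_1)). \tag{21}
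$$

*Proof.* **Continuous time.** The first inequality in (18) gives (19). Solutions are therefore bounded and global. Apply the second inequality to $z(\cdot+\delta)$ and $z(\cdot)$, integrate, and divide by $\delta^2$. Since $z$ is $C^1$ and $\mathcal D_1$ is continuous, letting $\delta\to0$ gives (20). Finally, $\frac d{dt}\mathcal L(z)=2\|v\|^2-E$ and $E$ is nonincreasing, which gives (21).

**Discrete time.** Consider one step $z\mapsto z^+$ with $\|z-z^\circ\|\le d$. Write $F_0=F(z)$, $\tilde F=F(\tilde z)$ and $F_1=F(z^+)$. Then $\tilde z\in\mathcal B$ and $\|\tilde F-F_0\|\le\|F_0\|/8$. The identity

$$
\|z^+-z^\star\|^2=\|z-z^\star\|^2+2\tau\langle\tilde F,\tilde z-z^\star\rangle+\tau^2\big(\|\tilde F-F_0\|^2-\|F_0\|^2\big)
$$

and (18) give (19). In particular $\|z^+-z^\circ\|\le d$, so the argument applies at every step. Next,

$$
\|F_1\|^2-\|F_0\|^2=2\langle F_1-F_0,\tilde F\rangle+\|F_1-\tilde F\|^2-\|F_0-\tilde F\|^2.
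$$

The first term is at most $-2\tau\mathcal D_1(v)$ by (18). Also $\|F_1-\tilde F\|\le\tau L_F\|\tilde F-F_0\|$. This proves (20).

The segment $[z,z^+]$ lies within distance $\tau\|F_0\|$ of $\tilde z$, and $\nabla\mathcal L$ is $L_F$-Lipschitz on $\mathcal B$. Using $\|\tilde F\|\ge\frac78\|F_0\|$,

$$
\mathcal L(z^+)-\mathcal L(z)\le\tau\Big(2\|v\|^2-\|\tilde F\|^2+\tfrac18\|\tilde F\|\,\|F_0\|\Big)\le\tau\Big(2\|v\|^2-\tfrac12\|F_0\|^2\Big).
$$

Summing and using (20) gives (21). ∎

It remains to bound $\|v\|^2$ by the two dissipation terms. Define the *damping profile*

$$
\psi(\omega)=\frac1{\bar T}\sum_jw_j\frac{\omega^2T_j^2}{1+\omega^2T_j^2}=\frac{k_{\rm p}}{\bar T}\operatorname{Re}\frac1{K(i\omega)},\qquad\omega>0.
$$

It is increasing, and $0<\psi(\omega)\le\min\{1,\omega/2\}$.

**Lemma 5.2 (Interpolation inequality).** For all $v$ and all $\omega>0$,

$$
\|v\|^2\le\frac{3}{2\psi(\omega)}\big(\omega^2\mathcal D_0(v)+\mathcal D_1(v)\big).
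$$

*Proof.* Let $\Sigma=\omega^2\mathcal D_0+\mathcal D_1$. For vectors $a,b$ and $\gamma>0$, minimizing over $a$ shows that $\gamma|a|^2+|a-b|^2\ge\frac\gamma{1+\gamma}|b|^2$. Take $a=v_j$, $b=\bar v$ and $\gamma=\omega^2T_j^2$, and sum with weights $w_j/k_{\rm p}$. This gives $\Sigma\ge\psi(\omega)\bar T|\bar v|^2/k_{\rm p}$.

Next, sum $|v_j|^2\le2v_j^\top(v_j-\bar v)+|\bar v|^2$ with weights $w_jT_j/k_{\rm p}$. By Cauchy–Schwarz,

$$
\|v\|^2\le2\sqrt{\mathcal D_0\mathcal D_1}+\frac{\bar T}{k_{\rm p}}|\bar v|^2\le\frac\Sigma\omega+\frac\Sigma{\psi(\omega)}.
$$

The claim follows from $\psi(\omega)\le\omega/2$. ∎

### 5.2 Convergence Rate of a Bank

**Lemma 5.3 (Halving time).** Suppose that $\|z(t_0)-z^\star\|\le D$ and $\|F(z(t_0))\|\le\omega D$ for some $z^\star\in\mathcal Z$ and $\omega>0$. Then $\|F(z(t_1))\|\le\omega D/2$ whenever $t_1-t_0\ge32/\psi(\omega)$. If $\omega\ge1$, it suffices that $t_1-t_0\ge24/\omega$.

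*Proof.* By (19), (20) and Lemma 5.2, $2\int_{t_0}^{t_1}\|v\|^2\le3\omega^2D^2/\psi(\omega)$. By item 3 of Lemma 3.3,

$$
\mathcal L(z(t_0))-\mathcal L(z(t_1))\le2\omega D^2\le\omega^2D^2/\psi(\omega).
$$

So (21) gives $(t_1-t_0)E(t_1)\le8\omega^2D^2/\psi(\omega)$, which proves the first claim.

If $\omega\ge1$, use $\|v\|^2\le\mathcal D_0(v)$ instead. Then $2\int\|v\|^2\le D^2\le\omega D^2$, and (21) gives $(t_1-t_0)E(t_1)\le6\omega D^2$. ∎

**Theorem 5.4 (Rate of a bank).** For the flow and for (17), and for every integer $N\ge0$,

$$
\|F(z(t))\|\le2^{-N}d\qquad\text{for all }t\ge S_N:=25+33\sum_{i=0}^{N-1}\frac1{\psi(2^{-i})}. \tag{22}
$$

Moreover, $(x(t),u(t))$ converges to a KKT point.

*Proof.* Initially $\|F\|\le2^Id$, where $I=\lceil\log_2L_F\rceil$. Apply Lemma 5.3 with $D=d$ and successively with $\omega=2^I,\dots,2$. For (17), rounding to the grid adds at most $\tau\le1/\omega$ to each phase. These phases last at most $\sum_{i\ge1}25\cdot2^{-i}=25$ in total. Continue with $\omega=1,\frac12,\dots,2^{1-N}$. Each of these phases lasts at most $33/\psi(\omega)$, since $\tau\le1\le1/\psi(\omega)$. This proves (22).

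The map $-F$ is continuous and monotone, hence maximal monotone. As $F(z(t))\to0$, every weak cluster point of $z(t)$ lies in $\mathcal Z$. By (19), the distance to each point of $\mathcal Z$ converges. Opial's lemma [22] turns these two facts into weak convergence to a point of $\mathcal Z$. The finite-dimensional quantities $x$ and $\bar\xi$ therefore converge, and so does $u$. ∎

The filters slower than a given time scale act on that scale as an anchor for the multiplier. A bank keeps such anchors on many scales at once, which is why it needs no schedule.

### 5.3 Synthesis for a Prescribed Rate

**Theorem 5.5 (Synthesis).** In Theorem 3.4, (ii) implies (iii). The same bank satisfies $\operatorname{res}(x(t),u(t))\le r(t)\,d$ for $t\ge t_r$ along (17).

*Proof.* **Crossing times.** Put $\tilde r(t)=\frac13\min\{r(t),t^{-1/2}\}$. This function tends to zero and satisfies (2). For $i\ge0$, let $\rho_i=\inf\{t\ge1:\tilde r(t)\le2^{-i}\}$. Then $\rho_i\uparrow\infty$, and

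$$
\sum_i\frac{2^i}{\rho_i}=\int_1^\infty\frac1{t^2}\sum_{i:\rho_i<t}2^i\,dt\le\int_1^\infty\frac{2\,dt}{t^2\tilde r(t)}<\infty.
$$

**Weights.** Let $b_j=\sum_{i\ge j}2^{(i-j)/2}/\rho_i$. Exchanging the sums gives

$$
\sum_j2^jb_j=\sum_i\frac{2^i}{\rho_i}\sum_{j\le i}2^{-(i-j)/2}<\infty.
$$

Choose $j_0\ge1$ with $640\sum_{j\ge j_0}2^jb_j\le1$. For $j\ge j_0$, set $T_j=2^j$ and $w_j=640\,b_j$. Give the remaining weight to one filter with $T_0=1$, and set $k_{\rm p}=1$. Then $\bar T\le2$.

**Rate.** For $j_0\le j<N$,

$$
\psi(2^{-j})\ge w_j/4\ge160\cdot2^{(N-j)/2}/\rho_N.
$$

Hence, with a constant $C$ depending only on $r$,

$$
S_N\le C+\frac{33\,\rho_N}{160(\sqrt2-1)}\le C+\frac{\rho_N}2.
$$

So $S_N\le\rho_N$ for all $N\ge N_0$, where $N_0$ depends only on $r$. Put $t_r=\rho_{N_0}$. Every $t\ge t_r$ lies in some $[\rho_N,\rho_{N+1})$ with $N\ge N_0$, and there $\tilde r(t)>2^{-N-1}$. By (22) and item 2 of Lemma 3.3,

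$$
\operatorname{res}(x(t),u(t))\le\sqrt2\cdot2^{-N}d\le2\sqrt2\,\tilde r(t)\,d\le r(t)\,d.
$$

For the flow, $z^\circ$ is arbitrary, so we may take the infimum over $z^\circ\in\mathcal Z$. ∎

## 6 Design Examples

### 6.1 Banks with Explicit Rates

The damping profile also gives a lower bound.

**Corollary 6.1 (Lower bound for a bank).** For every bank there is $c>0$ such that $R_K(c/\psi(s))\ge cs$ for all small $s$.

*Proof.* The bank is convergent by Theorem 5.4. By (9), $sU=s^2+k_{\rm p}/\alpha$. For $s\le1$ we have

$$
\alpha(1)\le\alpha(s)\le\bar T,\qquad s|\alpha'(s)|\le\bar T\psi(s)/s,\qquad\psi(s)\ge s^2\psi(1).
$$

Therefore $4\eta\le2s^2\alpha/k_{\rm p}+s|\alpha'|/\alpha\le4\beta\psi(s)/s$ for some constant $\beta$. By dominated convergence, $\psi(s)/s\to0$. Apply (15) with $\theta=\beta\psi(s)/s$, and use $U(s)\le U(1)/s$. ∎

In each row of the table, Theorem 5.4 bounds the residual on all convex programs, and Corollary 6.1 matches that bound on the test problems. Here $T_j=2^j$ for $j\ge0$.

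| Weights | Order of $\psi(\omega)$ on $(0,1]$ | Worst-case rate |
|---|---|---|
| One filter (PI control) | $\omega^2$ | $\Theta(t^{-1/2})$ |
| $w_j\propto2^{-\beta j}$, $1<\beta<2$ | $\omega^\beta$ | $\Theta(t^{-1/\beta})$ |
| $w_j\propto2^{-j}(j+1)^{-1-\varepsilon}$, $\varepsilon>0$ | $\omega/\log^{1+\varepsilon}(2/\omega)$ | $\Theta((\log t)^{1+\varepsilon}/t)$ |

The last two profiles follow from $\psi(2^{-i})\asymp\sum_{j\le i}4^{j-i}w_j+\sum_{j>i}w_j\asymp w_i$.

### 6.2 Finite Horizons

Logarithmically many states per constraint suffice on a finite horizon.

**Corollary 6.2 (Optimal finite bank).** There are absolute constants $c,C>0$ such that the following holds for every integer $N\ge5$. Some bank with $N+1$ filters, $k_{\rm p}=1$, $\bar T\le2$ and $K(1)\le2$ satisfies

$$
\operatorname{res}(x(t),u(t))\le CNd/t\qquad\text{for }25\le t\le2^N,
$$

for the flow and for (17). Conversely, if $K$ is convergent, $K(1)\le2$, and $R_K(t)\le B/t$ on $[25,2^N]$, then $B\ge cN$.

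*Proof.* Take $T_j=2^j$ for $0\le j\le N$. Set $w_j=2^{-j}/(2N)$ for $j\ge1$, and let $w_0$ be the remaining weight. Then $\bar T\le2$, $\alpha(1)\ge\frac12$, and $\psi(2^{-i})\ge2^{-i}/(8N)$ for $0\le i\le N$. Hence $S_0=25$ and $S_i\le264N2^i$ for $i\le N$. Now (22) gives $\|F(z(t))\|\le528Nd/t$ on the stated interval. The converse follows by restricting the integral in (16) to $[25,2^N]$. ∎

### 6.3 Two Filters under an Error Bound

For $N\ge1$, let $\mathsf B_N$ be the bank with

$$
k_{\rm p}=1,\qquad w_0=1-2^{-N},\qquad w_1=2^{-N},\qquad T_j=1/w_j.
$$

Then $\bar T=2$, and $\|\cdot\|$ is the Euclidean norm for every $N$.

**Corollary 6.3 (Exponential convergence without restarts).** Suppose that $\operatorname{dist}((x,u),\mathcal K)\le2^N\operatorname{res}(x,u)$ along a trajectory of $\mathsf B_N$, in continuous or discrete time. Then $\|F(z(t))\|$ is at least halved on every time interval of length at least $1088\cdot2^N$.

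*Proof.* Compare $z$ with $(x,u,u)$. Since $T_j\le2^N$,

$$
\operatorname{dist}(z,\mathcal Z)\le2^N\|F\|+\sqrt2\cdot2^N\operatorname{res}(x,u)\le2^{N+2}\|F\|.
$$

Apply Lemma 5.3 with $\omega=2^{-N-2}$ and $D=\|F(z(t_0))\|/\omega$. The slow filter alone gives $\psi(\omega)\ge2^{-N}/34$. ∎

A known error-bound modulus $\chi\ge1$ thus gives an exponential rate of order $1/\chi$, with unit proportional gain and no matrix inversion. For comparison, problem (6) has $\chi=1/\sigma$. Under PID control its two poles sum to $-k_{\rm p}\sigma^2/(1+k_{\rm d}\sigma^2)$. The decay rate is then at most $k_{\rm p}/(2\chi^2)$, for all nonnegative integral and derivative gains.

### 6.4 Gain Scheduling

**Corollary 6.4 (Time invariance is essential).** There is a fixed schedule of the banks $\mathsf B_1,\mathsf B_2,\dots$ whose flow satisfies $\operatorname{res}(x(t),u(t))\le Cd/t$ for $t\ge25$, with $C$ absolute.

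*Proof.* When switching from $\mathsf B_N$ to $\mathsf B_{N+1}$, keep $x$, $\xi_1$ and $\bar\xi$ unchanged. Since $\xi_0=\bar\xi+(\bar\xi-\xi_1)/(2^N-1)$, the switch moves $\xi_0$ by at most $2^{2-N}\|z-z^\circ\|$. Hence at all times

$$
\|z-z^\circ\|\le D:=d\prod_{N\ge1}(1+2^{2-N}).
$$

Run $\mathsf B_1$ for time $S_1$, so that $\|F\|\le D/2$. Suppose that $\|F\|\le2^{-N}D$ at the end of phase $N$. The switch preserves $u$ and $F_x$, so just after it

$$
\|F\|\le2\cdot2^{-N}D+2^{2-N}D\le2^{3-N}D.
$$

The bank $\mathsf B_{N+1}$ has $\psi(\omega)\ge2^{-N-3}$ for $\omega\ge2^{-N}$. Run it for time $2^{N+10}$. Four applications of Lemma 5.3 give $\|F\|\le2^{-N-1}D$, which closes the induction. During phase $N+1$ we have $t=O(2^N)$ and $\|F\|\le2^{3-N}D$. Together with (22) for the first phase, this proves the bound. ∎

No multiplier feedback of any kind improves on the order $1/t$. To see this, add to a problem a variable with cost $\frac a2x^2$ that enters no constraint, and start it at $1$. It contributes $ae^{-at}$ to the residual, which equals $1/(et)$ for $a=1/t$.

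## 7 Discussion and Conclusion

The results separate multiplier feedback on convex programs into three levels. Finite-dimensional linear time-invariant controllers, including all PID laws, have best uniform rate $t^{-1/2}$, and PI control attains it. General linear time-invariant controllers attain exactly the rates satisfying (2), and anti-windup banks realize all of them. Unrestricted feedback attains $1/t$ and no better.

These are worst-case statements over problems of unbounded conditioning. They are consistent with the exponential rates of [2] on each regular problem, and with the reduction of stiffness by derivative action observed there. An asymptotic rate better than $t^{-1/2}$ needs an infinite bank, so a time-invariant implementation would use the finite banks of Corollaries 6.2 and 6.3. The upper bounds for fixed banks hold in discrete time, while the waterbed inequality is proved for the continuous-time plant (5). Its extension to sampled plants and to primal dynamics with momentum is left open.

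## Appendix A: Proof of the Gain–Slope Inequality

We average the energy of the responses over the test problems. A small slope makes this energy large, while positive realness limits how quickly it can accumulate. Some response must therefore persist.

*Proof of Lemma 4.2.*

**Normalization.** Put $V(\zeta)=W(s\zeta)/W(s)$. It has the representation (3), with $\int a\,\varrho(da)=\eta(s)\le\theta$. For $\kappa\ge0$, define

$$
\tilde y_\kappa(t)=U(s)\,y_\sigma(t/s),\qquad\sigma^{-2}=1+\kappa^2W(s)^2,
$$

and set $\tilde y_\kappa=0$ for $t<0$. By (12), its Laplace transform is $1/(\zeta^2(\kappa^2+V(\zeta)^2))$. With $\tilde R(t)=U(s)R_K(t/s)$, we must show that $\tilde R(c_0/\theta)\ge c_0$.

**Bounds on $V$.** Let $p_a(\zeta)=(1-a)\zeta+a/\zeta$ and $\gamma_a=1-a+a/|\zeta|^2$. Then $\operatorname{Re}p_a=\gamma_a\operatorname{Re}\zeta$ and $|p_a|\le\gamma_a|\zeta|$. So $\operatorname{Re}(1/p_a)\ge\operatorname{Re}\zeta/(\gamma_a|\zeta|^2)$, and

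$$
\operatorname{Re}V(\zeta)\ge\frac{\operatorname{Re}\zeta}{\max\{1,|\zeta|^2\}}\qquad\text{on }\mathbb C_+. \tag{23}
$$

Now let $\zeta=\theta+i\omega$ with $1\le\omega\le2$. Then $1\le|\zeta|^2\le5$ and $\theta/5\le\operatorname{Re}p_a\le\theta$.

- If $a\le\frac14$, then $|p_a|\ge\frac12$. Hence $|1/p_a|\le2$ and $\operatorname{Re}(1/p_a)\le4\theta$.
- The set $\{a>\frac14\}$ has $\varrho$-measure at most $4\theta$. On it we use $|1/p_a|\le5/\theta$. Since $1/p_a(1+\theta)\le2$, inequality (4) also gives $\int_1^2\operatorname{Re}(1/p_a)\,d\omega\le10\pi$.

Integrating with respect to $\varrho$ yields

$$
|V(\theta+i\omega)|\le22\quad(1\le\omega\le2),\qquad\int_1^2\operatorname{Re}V(\theta+i\omega)\,d\omega\le130\,\theta. \tag{24}
$$

**Averaging over $\kappa$.** For $A,B\in\mathbb C_+$, partial fractions give

$$
\int_0^\infty\frac{\kappa^2\,d\kappa}{(\kappa^2+A^2)(\kappa^2+B^2)}=\frac\pi{2(A+B)}.
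$$

Taking $A=V$ and $B=\overline V$,

$$
\int_0^\infty\frac{\kappa^2\,d\kappa}{|\kappa^2+V^2|^2}=\frac\pi{4\operatorname{Re}V}. \tag{25}
$$

Let $\kappa_0=110$. If $|V|\le22$, the part of (25) with $\kappa\ge\kappa_0$ is at most $(25/24)^2/110<\pi/176\le\pi/(8\operatorname{Re}V)$. In that case,

$$
\int_0^{\kappa_0}\frac{\kappa^2\,d\kappa}{|\kappa^2+V^2|^2}\ge\frac\pi{8\operatorname{Re}V}. \tag{26}
$$

**Energy bounds.** We use two families of signals $q_\kappa$, each obtained from $\tilde y_\kappa$ by a filter $H$:

- **(A)** $q_\kappa(t)=\tilde y_\kappa(t)-2\tilde y_\kappa(t-1)+\tilde y_\kappa(t-2)$, with $H(\zeta)=(1-e^{-\zeta})^2$;
- **(B)** $q_\kappa=\tilde y_\kappa$, with $H=1$.

Each $q_\kappa$ is bounded. For $\epsilon>0$ and $\zeta=\epsilon+i\omega$, the theorems of Plancherel and Tonelli give

$$
\begin{aligned}
J(\epsilon)&:=\int_0^{\kappa_0}\kappa^2\int_0^\infty e^{-2\epsilon t}q_\kappa(t)^2\,dt\,d\kappa\\
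&=\frac1{2\pi}\int_{\mathbb R}\frac{|H(\zeta)|^2}{|\zeta|^4}\int_0^{\kappa_0}\frac{\kappa^2\,d\kappa}{|\kappa^2+V(\zeta)^2|^2}\,d\omega.
\end{aligned}
$$

In case (A), $|H|\le\min\{4,|\zeta|^2\}$. In case (B), we take only $\epsilon\ge1$. In both cases,

$$
\frac{|H|^2\max\{1,|\zeta|^2\}}{|\zeta|^4}\le16\min\{1,\omega^{-2}\}.
$$

Then (23) and (25) give

$$
J(\epsilon)\le8/\epsilon. \tag{27}
$$

For a lower bound, take $\epsilon=\theta$ and keep only $\omega\in[1,2]$. There $|1-e^{-\zeta}|\ge|\sin\omega|\ge\sin1$, so $|H|^2/|\zeta|^4\ge(\sin1)^4/25$ in both cases. By (26), (24) and Cauchy–Schwarz,

$$
J(\theta)\ge\frac{(\sin1)^4}{400}\int_1^2\frac{d\omega}{\operatorname{Re}V(\theta+i\omega)}\ge\frac{c_1}\theta,\qquad c_1:=\frac{(\sin1)^4}{52000}. \tag{28}
$$

**Persistence of a response.** Put $c_2=c_1/(16e^2)$ and $T=c_2/\theta$. We use case (B) only with $\theta=1$, so that $1/T\ge1$ and (27) applies. Let

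$$
Q=\sup\{|q_\kappa(t)|:0\le\kappa\le\kappa_0,\ t\ge T\}.
$$

Split the time integral in $J(\theta)$ at $T$, and use $e^{-2\theta t}\le e^2e^{-2t/T}$ on $[0,T]$. By (27) and (28),

$$
\frac{c_1}\theta\le e^2J(1/T)+\frac{\kappa_0^3Q^2}{6\theta}\le\frac{c_1}{2\theta}+\frac{\kappa_0^3Q^2}{6\theta}.
$$

Hence $Q\ge c_3:=(3c_1/\kappa_0^3)^{1/2}$.

If $\theta\le c_2/4$, use (A). Then $T\ge4$, and

$$
c_3\le4\tilde R(T-2)\le4\tilde R\big(c_2/(2\theta)\big).
$$

If $\theta>c_2/4$, run the argument with (B) and with $1$ in place of $\theta$. This is allowed because $\eta(s)\le1$. It gives

$$
c_3\le\tilde R(c_2)\le\tilde R\big(c_2^2/(4\theta)\big).
$$

In both cases, (15) holds with $c_0=\min\{c_2^2/4,\ c_3/4\}$. ∎
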